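\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Performance Limits of Free Space Coordination for Autonomous Driving Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Cube-Root Law and the Value of Route Choice}
\institute{}
\maketitle

\begin{abstract}
In the architecture of Bozga and Sifakis, a Runtime keeps autonomous vehicles safe by giving each of them an exclusive stretch of road that contains its braking distance. We determine what this guarantee costs in speed, for point vehicles with bounded acceleration on arbitrary maps.

On a single road, a flow $q$ allows speeds of order $1/q$. We prove that on networks with prescribed itineraries and a small Poisson flow $q$ per junction, the worst-case speed of long trips is $\Theta(q^{-1/3})$. No policy does better on a certain planar grid. Online policies attain this speed on every map, provided that itineraries are shortest paths or that junctions have waiting bays.

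We then study the time needed to clear a batch of trips on a map with bays. With prescribed itineraries of at most $D$ edges, the optimum can be approximated within $D^{1/4}$ times a polylogarithmic factor, and the factor $D^{1/4-\varepsilon}$ is NP-hard. If roads are two-way and the Runtime chooses the itineraries, a randomized polynomial-time policy is, on every instance, within a polylogarithmic factor of the best execution that the contracts allow.

\keywords{Autonomous driving systems \and Assume-guarantee contract \and Free space policy \and Network capacity \and Approximation algorithm}
\end{abstract}

\section{Introduction}

A coordination method for autonomous driving systems (ADS) must exclude collisions, and it must also let traffic move. Correct by design methods obtain the first property by imposing contracts on the components. These contracts rule out many harmless behaviors, so their adoption depends on how much performance remains.

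Bozga and Sifakis \cite{BS22} propose a simple pair of contracts. A Runtime allocates disjoint free spaces to the vehicles, and each vehicle remains able to stop within its own. They prove safety, derive free space policies from traffic rules, and give an occupancy condition under which some vehicle can always move. They mention the optimization of road occupancy and the distribution of the Runtime as further directions. The efficiency of the speed policy of one vehicle is studied in \cite{WLS20}, and a version without a central coordinator in \cite{BS24}. These works do not determine how fast the traffic of a whole network can be.

Other work on vehicles that follow given paths provides priority-based controllers for an intersection \cite{GBF13}, integer programs for time-optimal motion \cite{AQF16}, and complexity results \cite{AGHU23}. Performance bounds for arbitrary networks come mainly from packet routing. There, congestion and path length determine the optimal schedule up to a constant factor \cite{LMR94}, and a constant-factor approximation also exists when paths can be chosen \cite{ST01}. Closest to our problem is wormhole routing, in which a message occupies a fixed number of consecutive edges and pairwise intersecting paths are known to be an obstacle \cite{RSW94,CMS01}. A vehicle differs from such a message because the length that it occupies grows with the square of its speed. Each vehicle may vary this length along its trip.

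We establish three results for point vehicles under the contracts of \cite{BS22}. To our knowledge, no bounds of this kind were known for them.

The first is a speed-flow law for prescribed itineraries. A vehicle at speed $v$ reserves about $v^2$ junctions, each for a time of about $v$. If every junction carries a flow $q$, it competes with up to $qv^3$ other vehicles. We prove that $qv^3=\Theta(1)$ is the true worst-case threshold for long trips under Poisson demand (Corollary~\ref{cor:law}). The impossibility holds for every policy, including those that know the future. The matching policies are online, and their constants do not depend on the map. For shortest itineraries, local controllers with a common clock suffice. For arbitrary itineraries, we assume that vehicles can wait in bays beside the junctions.

The second result compares a policy with the optimum of each instance. For a batch of trips with prescribed itineraries of at most $D$ edges, on maps with bays, the best exponent of $D$ in a polynomial-time approximation ratio is $1/4$ (Theorem~\ref{thm:prescribed}). The algorithm is randomized and loses an additional polylogarithmic factor.

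The third and main result is that route choice removes this polynomial barrier. On every two-way map with bays, a Runtime that chooses the itineraries can clear any batch within a polylogarithmic factor of the optimum (Theorem~\ref{thm:free}). This optimum ranges over all routes, speed profiles and free space allocations. In particular, the relation $qv\approx1$ of a single road is recovered up to polylogarithmic factors.

The proofs adapt several known techniques. Section~\ref{sec:shortest} uses the growing ranks and delay sequences of \cite{MV99}. Section~\ref{sec:bays} combines last-come-first-served queues \cite{Kelly79} with heaps of pieces \cite{Viennot86}; product-form networks were used for constrained scheduling in \cite{JS08,SWZ14}. Section~\ref{sec:batch} uses random delays as in shop scheduling \cite{SSW94}, a reduction from coloring as in \cite{BMMS06}, and the cut-matching game \cite{KRV09} with the entropy potential of \cite{KKOV07}. That game has been applied to routing with low congestion \cite{Chuzhoy12} and with few steps \cite{HHG22,HHLRS24}. Here we need paths that are both short and entirely disjoint, and we may stop between them.

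Section~\ref{sec:model} defines the model, and Section~\ref{sec:limits} derives the speed limits implied by the contracts. Section~\ref{sec:streams} gives the matching online policies. Section~\ref{sec:batch} treats batches, and Section~\ref{sec:discussion} discusses the scope of the results.

\section{The ADS Dynamic Model}\label{sec:model}

\subsection{Maps, Vehicles and Contracts}

A \emph{map} is a directed graph with $n$ vertices whose edges have lengths in $[1,2]$; longer roads are subdivided. Vertices represent junctions, mergers and forks, and any turn is allowed at a vertex. A \emph{position} is a vertex or a point of an edge. A \emph{ride} is a directed walk between two positions. An \emph{itinerary} is a simple directed path with at least one edge. A map is \emph{two-way} if every edge has a reverse edge.

Vehicles are points that move forward with acceleration in $[-1,1]$. The braking distance at speed $v$ is therefore $B(v)=v^2/2$. The Runtime operates in cycles of duration $\Delta t=1$. At the start of a cycle, it gives each vehicle on the road a \emph{limit position} on its route. The ride from the vehicle to this position is its \emph{free space} for the cycle.

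\begin{definition}[execution]
An execution is a joint motion of the vehicles, together with limit positions, that respects the following contracts.
\begin{itemize}
\item Runtime: the free spaces of distinct vehicles are disjoint, and the limit position of a vehicle on the road never recedes.
\item Vehicle: at the end of each cycle, it can still stop at or before its limit position.
\end{itemize}
\end{definition}

These are the contracts of \cite{BS22}, with each junction reduced to a vertex and with disjointness required at endpoints too. We impose no further traffic rules. The \emph{braking ride} of a vehicle is the ride of length $B(v)$ ahead of it. Its far end never recedes, because deceleration is at most $1$. Hence the braking ride lies in the free space at all times.

A vehicle waits off the road at its origin and leaves the road at its destination. It enters and leaves at rest, between two cycles. A map \emph{has bays} if vehicles may also leave and re-enter the road in this way at any vertex. A vehicle off the road holds no free space, and bays have no capacity bound. Without bays, vehicles cannot overtake on a shared road.

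\subsection{Rounds}

Our policies operate in rounds. For an integer $w\ge1$, a \emph{round of order $w$} lasts $8w$ cycles. At its start all vehicles are at rest. Some of them receive a \emph{hop}, which is a ride of length at most $6w^2$ from their current position.

\begin{lemma}\label{lem:round}
Suppose that the hops of a round are pairwise disjoint and avoid the other vehicles on the road. Then there is an execution that completes them before the end of the round, at speeds at most $w$.
\end{lemma}
\begin{proof}
Take the end of each hop as a limit position, and keep the other vehicles where they are. By accelerating to at most $w$, cruising and braking, a vehicle covers its hop from rest to rest in time at most $6w^2/w+w=7w$. \qed
\end{proof}

Our time bounds assume that vehicles drive in this way. Safety does not depend on it, as long as the Runtime closes a round only when its hops are complete.

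\subsection{Demand and Performance}

A \emph{stream demand} is a finite set of itineraries. On each itinerary $P$, vehicles are released from time $0$ by an independent Poisson process of rate $\lambda_P>0$. The demand has \emph{flow at most $q$} if $\sum_{P\ni x}\lambda_P\le q$ at every vertex $x$. The \emph{travel time} of a vehicle runs from release to delivery and includes all waiting. The \emph{mean travel time}, on one itinerary or overall, is the upper limit as $t\to\infty$ of the average travel time of the vehicles released before $t$.

A \emph{batch} consists of $N$ vehicles released at time $0$, each with a destination that is distinct and reachable from its origin. Itineraries are either \emph{prescribed} or \emph{free}. In the second case, a vehicle may follow any walk. The \emph{clearance time} is the time of the last delivery, and $\OPT$ is its minimum over all executions.

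\section{Speed Limits implied by the Contracts}\label{sec:limits}

The results of this section hold with or without bays. The first one concerns a single vertex and gives the bound $qv=O(1)$ of a single road.

\begin{lemma}\label{lem:hold}
If a vehicle visits a vertex $x$ at speed $u$, then $x$ belongs to its free space for a time at least $\max(1,u/4)$.
\end{lemma}
\begin{proof}
The vertex is in the free space during the whole cycle of the visit. At time $u/4$ before the visit, the speed is at least $3u/4$, and the distance to $x$ is at most $u^2/4+u^2/32=B(3u/4)$. From then until the visit, $x$ lies in the braking ride. \qed
\end{proof}

Networks impose a stronger limit. Let $H$ be a graph on $\{0,\dots,m-1\}$, with $m\ge2$, and let $d\ge1$. For each vertex $j$ of $H$, take a path $P_j$ with unit edges and vertices $(j,0),\dots,(j,d)$. Identify $(j,t)$ with $(k,t)$ whenever $jk$ is an edge of $H$ and $j+k+t\equiv0\pmod m$. Call the resulting map $G(H,d)$.

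The \emph{level} of a position is its distance from the start of any $P_j$ that contains it. Every edge raises the level by one, so every $P_j$ is a shortest path. Each vertex lies on at most two of these paths. If $j$ and $k$ are adjacent, then $P_j$ and $P_k$ meet within any $m$ consecutive integer levels.

For the complete graph $K_m$ the map is planar. To see this, draw $(j,t)$ at the point $(t,z)$, where $z$ is the distance from $t+2j$ to the nearest multiple of $2m$. Two vertices coincide exactly when they are identified. The result is a strip of the diagonal square grid, in which the paths bounce between the two sides.

Call weights $y_j\ge0$ \emph{admissible} if every independent set of $H$ has weight at most $1$. A vehicle $c$ that follows $P_j$ receives the weight $y_c=y_j$.

\begin{lemma}\label{lem:tangle}
Consider an execution in which vehicles follow the paths $P_j$ of $G(H,d)$. Let $S$ be a set of vehicles delivered by time $T$, with travel times $\theta_c$. For admissible weights,
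\begin{equation}\label{eq:tangle}
d\sum_{c\in S}y_c\;\le\;2\sqrt m\sum_{c\in S}y_c\theta_c+\frac{2dT}{\sqrt m}.
\end{equation}
\end{lemma}
\begin{proof}
Fix an instant, and call a vehicle \emph{fast} if its speed $v_c$ is at least $2\sqrt m$. A fast vehicle at level $p_c$ has braking distance $B_c\ge2m$, and $p_c+B_c\le d$. If $z\in[p_c,p_c+B_c/2]$, its braking ride covers all levels of $[z,z+m]$.

Braking rides are disjoint. So the fast vehicles whose intervals $[p_c,p_c+B_c/2]$ contain a given $z$ follow paths with distinct, pairwise non-adjacent indices. Their total weight is at most $1$. Integrating over $z\in[0,d]$ gives $\sum_{\text{fast}}y_cB_c\le2d$. Since $v_c=2B_c/v_c\le B_c/\sqrt m$, we obtain
\[
\sum_{\text{fast}}y_cv_c\le 2d/\sqrt m .
\]
The weighted distance covered by fast vehicles during $[0,T]$ is thus at most $2dT/\sqrt m$. While it is not fast, vehicle $c$ covers at most $2\sqrt m\,\theta_c$. \qed
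\end{proof}

\begin{theorem}\label{thm:lower}
For all $0<q\le1$ and $d\ge1$, there are a planar map and a stream demand of flow at most $q$, on shortest itineraries of $d$ edges, with the following property. Almost surely, every execution has overall mean travel time at least $d\,q^{1/3}/9$.
\end{theorem}
\begin{proof}
Take $G(K_m,d)$ with $m=\lceil4q^{-2/3}\rceil\le5q^{-2/3}$, rates $q/2$ and weights $y_j=1$. Suppose that the mean travel time $\theta$ is finite, and fix $\eta>0$.

Almost surely, $(1+o(1))mqt/2$ vehicles are released before time $t$. Their total travel time is $O(t)$, so only $O(1/\eta)$ of them take longer than $\eta t$. Apply \eqref{eq:tangle} to the others with $T=(1+\eta)t$, and divide by their number. Letting $t\to\infty$ and then $\eta\to0$ gives
\[
d\le2\sqrt m\,\theta+\frac{4d}{qm^{3/2}}\le2\sqrt m\,\theta+\frac d2 .
\]
Hence $\theta\ge d/(4\sqrt m)\ge d\,q^{1/3}/9$. \qed
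\end{proof}

\section{Free Space Policies attaining the Limit}\label{sec:streams}

In this section we fix a stream demand of flow at most $q$ and an integer $w\ge1$ such that
\begin{equation}\label{eq:cube}
qw^3\le1/200 .
\end{equation}
Put $L=w^2$ and $\tau=8w$. All rounds have order $w$, and round $t$ starts at time $\tau t$. The release time of vehicle $c$ is denoted by $r_c$.

\subsection{Shortest Itineraries}\label{sec:shortest}

The \emph{stamp} of $c$ at a vertex $x$ of its itinerary is
\[
\sigma_c(x)=r_c/\tau+\mathrm{dist}_c(x)/L,
\]
where $\mathrm{dist}_c(x)$ is the length of the itinerary up to $x$. Almost surely, the stamps at each vertex are distinct. Vertex $x$ is \emph{open} to $c$ in round $t$ if $\sigma_c(x)\le t$ and all vehicles with a smaller stamp at $x$ have passed $x$ in earlier rounds. Passing the origin means entering the road, and passing the destination means being delivered.

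In each round, $c$ passes its next vertices as long as they are open to it, up to $2L$ of them. If it passes at least one and is not delivered, it stops on the following edge. It does so halfway between the tail of that edge and the rearmost vehicle present there at the start of the round, or in the middle if the edge was empty. The hop has length at most $2(2L+1)\le6w^2$.

The policy is local. A message sent along the itinerary at speed $L/\tau$ informs each vertex of the stamp in time. Each vertex then serves its stamps in increasing order.

\begin{theorem}\label{thm:shortest}
Assume \eqref{eq:cube} and that all itineraries are shortest paths. The policy above respects the contracts and uses no bays. Almost surely it delivers every vehicle, and the mean travel time on an itinerary of $d$ edges is at most $16d/w+22w$.
\end{theorem}
\begin{proof}
\emph{Contracts.} A vertex is open to at most one vehicle that has not yet passed it, so two hops share no vertex. The vehicles that use an edge $(x,y)$ have the same stamp order at $x$ and at $y$. A vehicle can therefore pass $y$ only if all those that entered the edge before it have left in earlier rounds. A vehicle that enters the edge and stops there stays behind all those present. Lemma~\ref{lem:round} applies.

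\emph{Delay chains.} Let $x_0,x_1,\dots$ be the itinerary of $c$, and let $t_c(x_i)$ be the round in which $c$ passes $x_i$. If $c'$ precedes $c$ immediately in the stamp order at $x_i$, then
\[
t_c(x_i)=\max\bigl\{\lceil\sigma_c(x_i)\rceil,\ t_c(x_{i-1}),\ t_c(x_{i-2L})+1,\ t_{c'}(x_i)+1\bigr\},
\]
where undefined terms are omitted. The last three terms refer to smaller stamps, and only finitely many stamps lie below any value. So every vehicle is delivered.

Start at the destination $z_0$ of $c_0=c$, and follow maximizing terms until the first kind of term is reached. This yields vehicles $c_0,\dots,c_k$ and vertices $z_0,\dots,z_{k+1}$ such that:
\begin{itemize}
\item for $0\le j\le k$, vehicle $c_j$ goes from $z_{j+1}$ to $z_j$ along $n_j\ge0$ edges;
\item for $1\le j\le k$, the gap $g_j=\sigma_{c_{j-1}}(z_j)-\sigma_{c_j}(z_j)$ is positive.
\end{itemize}
With $\sigma^*=\sigma_{c_k}(z_{k+1})$ we have
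\[
t_c(z_0)\le\sigma^*+1+k+\sum_j\frac{n_j}{2L},
\qquad
\sigma_c(z_0)\ge\sigma^*+\sum_jg_j+\sum_j\frac{n_j}{L}.
\]
The delay $\delta=t_c(z_0)-\sigma_c(z_0)$ therefore satisfies
\begin{equation}\label{eq:delay}
\delta\le1+\sum_{j=1}^k\Bigl(1-g_j-\frac{n_{j-1}}{2L}\Bigr).
\end{equation}

The vehicles of the chain are distinct. Indeed, suppose that $c_a=c_b$ with $a<b$. The vehicles $c_{b-1},\dots,c_{a+1}$ provide a walk from $z_b$ to $z_{a+1}$, of some length $s\ge0$. We have
\[
\sigma_{c_a}(z_{a+1})-\sigma_{c_a}(z_b)=s/L+g_{a+1}+\dots+g_b>s/L .
\]
So the itinerary of $c_a$ goes from $z_b$ to $z_{a+1}$ with length greater than $s$, and is not a shortest path.

\emph{Counting chains.} Extend the Poisson processes to negative times. Let $W$ be the sum of $\prod_{j=1}^ke^{1-g_j-n_{j-1}/(2L)}$ over all $k\ge0$ and all sequences $(n_0,c_1,\dots,n_{k-1},c_k)$ of the above form with distinct vehicles. By \eqref{eq:delay}, $\delta\le1+\ln W$.

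The earlier choices and $n_{j-1}$ determine $z_j$, and the stamps at $z_j$ form a Poisson process of rate at most $q\tau$. The Mecke formula for tuples of distinct Poisson points gives, for a vehicle released at any given time,
\[
\Ex W\le\sum_{k\ge0}\Bigl(q\tau\int_0^\infty e^{1-g}\,dg\sum_{i\ge0}e^{-i/(2L)}\Bigr)^k
\le\sum_{k\ge0}\bigl(eq\tau(2L+1)\bigr)^k\le2 .
\]
The last step uses $eq\tau(2L+1)\le24e\,qw^3<1/2$.

The definition of $W$ is invariant under time shifts. By the ergodic theorem and Jensen's inequality, the long-run average of $\delta$ on each itinerary is at most $1+\ln2$. The travel time is at most $\tau(2d/L+\delta+1)$, which gives the bound. \qed
\end{proof}

\subsection{Arbitrary Itineraries}\label{sec:bays}

With arbitrary itineraries, the same vehicles can delay each other repeatedly, and the preceding count fails. We use bays and give priority to the most recent request.

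Cut an itinerary of $d$ edges into $h=\lceil d/L\rceil$ hops of at most $L$ edges. A vehicle goes through the cyclic sequence of \emph{stages} $0,1,\dots,2h,0$. At stages $2k-1$ and $2k$, it holds a \emph{request} for its $k$th hop. At stage $0$ it holds none. Two requests \emph{conflict} if their hops share a vertex, and the one posted later is then \emph{above} the other. A state consists of the stages and this acyclic orientation of the conflicts.

A vehicle is \emph{enabled} if it is at stage $0$ or if its request is above all those that conflict with it. A \emph{step} of an enabled vehicle withdraws its request, advances its stage, and posts the request of the new stage, if any. A step of any other vehicle does nothing.

Before each round, the Runtime performs a \emph{sweep}. The vehicles released during the preceding round are added at stage $0$. All vehicles then take one step, in increasing order of their \emph{phase}, the fractional part of $r_c/\tau$. Those that return to stage $0$ are deleted. A vehicle that advances from stage $2k-1$ to stage $2k$ makes its $k$th hop in the coming round. All other vehicles wait off the road.

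\begin{theorem}\label{thm:bays}
Assume \eqref{eq:cube} and that the map has bays. For arbitrary itineraries, the policy above respects the contracts. Almost surely it delivers every vehicle, and the mean travel time on an itinerary of $d$ edges is at most $32d/w+40w$.
\end{theorem}
\begin{proof}
\emph{Contracts.} Suppose that $c$ and $c'$ start a sweep at odd stages with conflicting requests, and that $c$ steps first. If $c$ advances, it posts a request for the same hop above that of $c'$. Then $c'$ is not enabled at its turn. So the hops of a round are disjoint, and Lemma~\ref{lem:round} applies.

\emph{An invariant measure.} Fix a finite set of vehicles with their itineraries and phases. The states in which $c$ is enabled correspond bijectively to pairs consisting of a stage of $c$ and a state of the other vehicles. A step of $c$ rotates the first component, and it fixes all remaining states. Each step is thus a permutation of the states, and so is their composition in a sweep.

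Let $\rho_P=\tau\lambda_P$. Give $k$ labeled vehicles with itineraries $P_i$ and phases $u_i$ the measure $\frac1{k!}\prod_i\rho_{P_i}\,du_i$. Multiply by the counting measure on their states, and sum over $k$. The steps of a sweep preserve the resulting measure $\nu$.

A vehicle at stage $0$ has no conflicts. Thus $\nu$ is the product of a measure $\nu'$ on the vehicles at nonzero stages and, up to a constant, a Poisson process of intensities $\rho_P\,du$ at stage $0$. This is exactly the law of the vehicles added before a sweep. Hence $\nu'$ is invariant for the Markov chain observed after each sweep.

\emph{Its mass and means.} The \emph{type} $i$ of a request is its itinerary and stage, and $\rho_i$ denotes the value $\rho_P$ of that itinerary. Write $i\sim j$ when the types conflict, which includes $i=j$. A hop has at most $L+1$ vertices, and a vertex lies in at most four types of each itinerary. Therefore
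\[
\sum_{j\sim i}\rho_j\le4(L+1)q\tau\le64qw^3\le1/3 .
\]
A \emph{heap} is a finite set of typed requests with an acyclic orientation of their conflicts, considered up to isomorphism. We regard it as a partial order. Requests of equal type are totally ordered, so a heap has no nontrivial automorphism. Its $\nu'$-mass, after integrating the phases, is therefore the product of the $\rho_i$ over its requests.

A \emph{pyramid} is a heap with one minimal request. Let $Y_i$ be the total mass of the pyramids whose minimal request has type $i$. The minimal requests of any heap have distinct types. Take them in a fixed order of types, and remove each in turn with everything that remains above it. This splits the heap into pyramids, from which it can be recovered by stacking. Applying this to a pyramid without its minimal request gives
\[
Y_i\le\rho_i\prod_{j\sim i}(1+Y_j).
\]
The same inequality holds when the left side counts pyramids of size at most $s+1$ and the right side those of size at most $s$. Since $e^{2/3}<2$, induction on $s$ gives $Y_i\le2\rho_i$. The total mass of $\nu'$ is at most $\prod_i(1+Y_i)$, so $\nu'$ can be normalized.

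A heap with a marked request of type $i$ is determined by the pyramid formed by that request and everything above it, together with the remaining heap. So the stationary mean number of requests of type $i$ is at most $Y_i\le2\rho_i$.

\emph{Travel times.} In a nonempty state, a sweep advances at least one vehicle. Every state therefore leads to the empty state if no vehicle is released for long enough. The empty state has positive stationary probability. The chain thus regenerates there with finite mean return time, and its time averages are given by the stationary law. In particular, every vehicle is delivered.

By Little's law, a vehicle is present after at most $2\cdot2h$ sweeps on average. Its travel time exceeds $\tau$ times this number by at most $\tau$. The mean is at most $\tau(4h+1)\le32d/w+40w$. \qed
\end{proof}

Taking $w=\lfloor(200q)^{-1/3}\rfloor$ in Theorems~\ref{thm:shortest} and~\ref{thm:bays}, and comparing with Theorem~\ref{thm:lower}, gives the law.

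\begin{corollary}[cube-root law]\label{cor:law}
Let $q\le1/200$ and $d\ge q^{-2/3}$. Consider stream demands of flow at most $q$ on prescribed itineraries of $d$ edges, where either the itineraries are shortest paths or the map has bays. The best achievable mean travel time, in the worst case over maps and demands, is $\Theta(d\,q^{1/3})$.
\end{corollary}

\section{Near-Optimal Free Space Policies for a Batch}\label{sec:batch}

We now assume that the map has bays, and write $\ell=\log_2(nN)$. With prescribed itineraries, $D$ denotes their maximum number of edges. With free itineraries, we put $D=n$. We use the Chernoff bound in the following form: a sum of independent indicators of mean $\mu$ is at least $R\ge6\mu$ with probability at most $2^{-R}$.

\subsection{From Executions to Static Plans}

A \emph{leg of weight $w$} is a walk of at most $w^2$ edges, where $w\le2\sqrt D$ is a power of two. A \emph{plan} gives each vehicle a sequence of legs that leads from its origin to its destination, along its itinerary if this is prescribed. The \emph{dilation} of the plan is the largest total weight of a sequence. The \emph{load} of a vertex is the sum of the weights of the legs that visit it, counted once per visit. A plan contains no timing information, but it constrains every execution.

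\begin{lemma}\label{lem:plan}
If some execution has clearance time $T$, then some plan has dilation at most $9T$ and loads at most $3T$.
\end{lemma}
\begin{proof}
Cut the route of each vehicle as follows, ignoring for now the bound $2\sqrt D$. Let $u$ be its speed at the current vertex. If $u<8$, take the next edge with weight $w=1$. Otherwise, take the next $w^2$ edges, where $w$ is the power of two with $4w\le u<8w$.

The square of the speed changes by at most $2$ per unit length, and the leg has length at most $2w^2$. So the speed on the leg is always below $9w$. If $u\ge8$, it is also above $3w$, and in particular the route does not end within the leg.

The vehicle spends at least $w/9$ time on the leg, so its total weight is at most $9T$. By Lemma~\ref{lem:hold}, each vertex of the leg belongs to its free space for at least $3w/4$ time.

Next erase the loops of the route, deleting the corresponding edges from the legs and discarding empty legs. Lower each weight to the least power of two whose square is at least the number of edges of the leg. The weights are now at most $2\sqrt D$.

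Let $h_c(x)$ be the total time during which $x$ belongs to the free space of $c$. At most two legs of $c$ visit $x$, each once and with weight at most $4h_c(x)/3$. Free spaces are disjoint, so $\sum_ch_c(x)\le T$. The load of $x$ is at most $8T/3$. \qed
\end{proof}

A \emph{fractional plan of value $T$} gives each vehicle a distribution on sequences of total weight at most $9T$, such that the expected load of every vertex is at most $3T$.

For a given integer $T$, such sequences are the paths of an acyclic network. Its nodes record the current vertex, the accumulated weight, the weight of the current leg and the number of edges used in that leg. Expected loads are linear in the flows on this network. Moving the vehicles one at a time shows that $\OPT\le8N\lceil\sqrt n\,\rceil$. Linear programming therefore finds, in polynomial time, a fractional plan of least integer value $T$. Lemma~\ref{lem:plan} gives $T\le\OPT$. We sample the sequences of the vehicles independently from this plan.

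We distribute legs over time as follows. Suppose that every sequence has total weight at most $\Lambda$, and let $M$ be the power of two with $\Lambda\le M<2\Lambda$. Each vehicle draws an independent uniform offset $a\in\{0,\dots,M-1\}$. A leg of weight $w$, preceded by legs of total weight $b$, is assigned to the \emph{slot} $(w,k)$ with $k=\lceil(a+2b)/w\rceil$. Slots are processed one after another, in nondecreasing order of $kw$.

\begin{lemma}\label{lem:slots}
The legs of a vehicle lie in distinct slots, which are processed in the correct order. Given the sequences, a leg of weight $w$ is assigned to any given slot with probability at most $w/M$. If every slot $(w,k)$ is processed in at most $R$ rounds of order $w$, the clearance time is $O(\Lambda R\ell)$.
\end{lemma}
\begin{proof}
We have $a+2b\le kw<a+2b+w$, so $kw$ increases strictly along a sequence. At most $w$ offsets give the same $k$. Finally, $kw<3M$, so there are at most $3M/w$ slots of weight $w$. Together they take at most $24MR$ cycles, and there are $O(\ell)$ weights. \qed
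\end{proof}

\subsection{Prescribed Itineraries}

\begin{theorem}\label{thm:prescribed}
Consider batches with prescribed itineraries of at most $D$ edges.
\begin{enumerate}
\item[(i)] On maps with bays, an execution of clearance time $O(D^{1/4}\ell^2)\cdot\OPT$ can be computed in expected polynomial time.
\item[(ii)] For every $\varepsilon>0$, approximating $\OPT$ within $D^{1/4-\varepsilon}$ is NP-hard. This holds with or without bays, even if all itineraries are shortest paths and each vertex lies on at most two of them.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $s$ be the least power of two with $s\ge D^{1/4}$. Split each sampled leg of weight $w$ into at most $(w/w')^2$ legs of weight $w'=\max(1,w/s)$. Their total weight is at most $sw$, so we may take $\Lambda=9sT$. Also $w'\le2s$.

Each vertex of an old leg lies in at most two of its new legs. The expected load of a vertex due to new legs of a fixed weight $w'$ is therefore at most $6T/s$ if $w'\ge2$, and at most $6T$ if $w'=1$.

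Condition on the choices of one vehicle and consider one of its legs, which has at most $w'^2+1$ vertices. By Lemma~\ref{lem:slots}, the expected number of other legs that meet it and lie in its slot is at most
\[
(4s^2+1)\,\frac{6T/s}{9sT}<4\quad\text{if }w'\ge2,
\qquad
2\cdot\frac{6T}{9sT}<4\quad\text{if }w'=1 .
\]
Each other vehicle contributes at most one such leg, independently. There are polynomially many legs, so with probability at least $1/2$ all these numbers are $O(\ell)$. We repeat the sampling until this happens. Greedy coloring then divides every slot into $O(\ell)$ rounds of disjoint hops. Lemma~\ref{lem:slots} gives the bound.

(ii) Let $H$ be a graph with $m$ vertices and chromatic number $\chi$. Put one vehicle on each path of $G(H,m^2)$, so that $D=m^2$. The paths of a color class are disjoint, and each can be driven in time $2m$. Hence $\OPT\le(2m+1)\chi$.

The largest total $Y$ of admissible weights is the fractional chromatic number of $H$. It satisfies $\chi/(1+\ln m)\le Y\le m$ \cite{Lovasz75}. Inequality \eqref{eq:tangle} gives $Ym^2\le4m^{3/2}\OPT$. Thus
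\[
\frac{\chi\sqrt m}{4(1+\ln m)}\le\OPT\le(2m+1)\chi .
\]
Approximating $\OPT$ within $D^{1/4-\varepsilon}=m^{1/2-2\varepsilon}$ would approximate $\chi$ within $O(m^{1-2\varepsilon}\log m)$. But approximating the chromatic number within $m^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ \cite{Zuckerman07}. \qed
\end{proof}

\subsection{Itineraries chosen by the Runtime}

The obstacle above is that paths can cross pairwise although each vertex carries few of them. Flow integrality removes the crossings, but it connects origins to the wrong destinations. We show that a few successive connections of this kind can bring every vehicle to its own destination.

Consider $k$ paths of at most $L$ edges in a two-way map, with at most $\kappa\ge1$ of them through any vertex. Treat their ends as $2k$ distinct \emph{terminals}, even when several are located at the same vertex.

\begin{lemma}\label{lem:match}
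Orient the paths of a nonempty subset $I$ arbitrarily. In polynomial time one can match at least $|I|/4$ of their tails with distinct heads, and join each matched pair by a path of at most $2L$ edges. The joining paths form at most $2\kappa$ classes of pairwise vertex-disjoint paths.
\end{lemma}
\begin{proof}
Call a path of $I$ \emph{intact} if neither of its ends is matched yet. While fewer than $|I|/4$ pairs are matched, the number $i$ of intact paths exceeds $|I|/2$.

Send $1/\kappa$ units of flow along each intact path. This respects unit capacities at vertices and terminals, and uses at most $L$ edges per unit of flow. Let $f=\lfloor i/\kappa\rfloor$. If $f\ge1$, integrality of minimum-cost flows gives $f$ vertex-disjoint paths from intact tails to intact heads, with at most $fL$ edges in total. At least half of them have at most $2L$ edges, and these form the next class. If $f=0$, the next class consists of one intact path.

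In both cases the class has more than $|I|/(8\kappa)$ paths, so $2\kappa$ classes suffice. \qed
\end{proof}

\begin{lemma}\label{lem:untangle}
Suppose that the map is two-way and has bays, and that a vehicle waits at the start of each of the $k$ paths. Then each vehicle can be brought to the end of its own path in $O(\kappa\log^5(2k))$ rounds of vertex-disjoint hops of at most $2L$ edges. The rounds can be computed in expected polynomial time.
\end{lemma}
\begin{proof}
It suffices to deliver half of the vehicles in $O(\kappa\log^4(2k))$ rounds, and then to repeat with the others.

We construct matchings $M_1,M_2,\dots$ on the terminals. Each terminal $a$ carries a distribution $p_a$ on the terminals, initially concentrated at $a$. When a matching is added, the distributions of each matched pair are both replaced by their average. The \emph{distance} between $a$ and $b$ is the total variation distance between $p_a$ and $p_b$. A vehicle is \emph{near} if its two terminals are at distance at most $1/2$. We stop as soon as half of the vehicles are near.

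\emph{Choosing a matching.} Suppose that more than half are not near. We use the random partition of \cite{CKR05}. Choose $R$ uniformly in $[1/8,1/4]$ and order the terminals at random. Assign each terminal to the first one within distance $R$ of it. The resulting parts have diameter at most $1/2$.

Put $\gamma=1/(64(1+\ln2k))$. Call $a$ \emph{padded} if all terminals within distance $\gamma$ of $a$ lie in its part. If $a$ is not padded, the first terminal within distance $R+\gamma$ of $a$ is farther than $R-\gamma$ from $a$. For the $j$th closest terminal to $a$, this event has probability at most $16\gamma/j$. Summing over $j$, we see that $a$ is padded with probability at least $3/4$.

Color the parts red or blue independently and uniformly. Select the vehicles whose two terminals are padded and have different colors. A vehicle that is not near has its terminals in different parts, so it is selected with probability at least $1/4$. The expected number selected is at least $k/8$. After an expected constant number of trials, at least $k/16$ are selected.

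Orient their paths from red to blue, and apply Lemma~\ref{lem:match}. The new matching has at least $k/64$ pairs. Each pair consists of a padded red terminal and a blue terminal, so its distance exceeds $\gamma$.

\emph{Number of matchings.} Suppose that $p$ and $p'$ are at distance greater than $\gamma$, and let $\bar p$ be their average. Replacing both by $\bar p$ increases the sum of their entropies by
\[
\mathrm{KL}(p\,\|\,\bar p)+\mathrm{KL}(p'\,\|\,\bar p)\ge2\cdot2(\gamma/2)^2=\gamma^2,
\]
by Pinsker's inequality. The total entropy is initially zero and never exceeds $2k\ln2k$. The construction therefore stops after $J\le128\gamma^{-2}\ln2k=O(\log^3(2k))$ matchings.

\emph{Moving the near vehicles.} Consider the random walk that starts at a terminal $a$ and examines $M_J,\dots,M_1$ in this order. At each step, it crosses the matching with probability $1/2$ if its current terminal is matched. By induction on $J$, its final distribution is $p_a$. Each step is doubly stochastic. So, at any step, the probabilities of being at a given terminal sum to $1$ over all starting terminals.

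For a near vehicle going from $a$ to $b$, we have $\sum_z\min(p_a(z),p_b(z))\ge1/2$. Choose $z$ with probability proportional to this minimum. Sample one walk from $a$ and one from $b$, each conditioned to end at $z$. The law of each is pointwise at most twice that of the unconditioned walk. The vehicle follows the first walk and then the reverse of the second.

Make these choices independently for the near vehicles. At each of the $2J$ steps, the expected number of them at any terminal is at most $2$. By the Chernoff bound, all these numbers are at most some $r=O(\log2k)$ with probability at least $1/2$. We resample until they are.

A step is executed along the joining paths of its matching. For each of the at most $2\kappa$ classes and each of the two directions, $r$ rounds suffice. The total is at most $2J\cdot4\kappa r=O(\kappa\log^4(2k))$ rounds. \qed
\end{proof}

\begin{theorem}\label{thm:free}
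For every two-way map with bays and every batch with free itineraries, an execution of clearance time $O(\ell^7)\cdot\OPT$ can be computed in expected polynomial time. Moreover, the least value $T$ of a fractional plan satisfies $T\le\OPT\le O(\ell^7)\,T$.
\end{theorem}
\begin{proof}
Sample the sequences and apply Lemma~\ref{lem:slots} with $\Lambda=9T$. For a given slot and vertex, the number of legs of that slot through that vertex is a sum of independent indicators, one per vehicle. Its mean is at most $3T/M\le1/3$. There are polynomially many slots and vertices. With probability at least $1/2$, all these numbers are therefore at most some $\kappa=O(\ell)$. We repeat until this happens.

In a slot of weight $w$, shorten the legs to simple paths and apply Lemma~\ref{lem:untangle} with $L=w^2$. Its hops have length at most $4w^2$, so the slot is processed in $O(\ell^6)$ rounds of order $w$. Lemmas~\ref{lem:round} and~\ref{lem:slots} give an execution of clearance time $O(T\ell^7)$. Finally, $T\le\OPT$ by Lemma~\ref{lem:plan}. \qed
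\end{proof}

\begin{corollary}\label{cor:restore}
On a two-way map with bays, suppose that the trips of a batch admit itineraries of at most $d\le n$ edges, with at most $C\le d$ of them through any vertex. With free itineraries, the batch can be cleared in time $O(\sqrt{Cd}\,\ell^7)$.
\end{corollary}
\begin{proof}
Cut the itineraries into legs of weight $w$, where $\sqrt{d/C}\le w<2\sqrt{d/C}$. The dilation is at most $d/w+w\le3\sqrt{Cd}$, and the loads are at most $2Cw\le4\sqrt{Cd}$. Hence $T=O(\sqrt{Cd})$, and Theorem~\ref{thm:free} applies. \qed
\end{proof}

Clearing such a batch in time $t$ corresponds to a flow $C/t$ and a speed $d/t$. By the corollary, their product is $1$ up to polylogarithmic factors, as on a single road.

For a concrete comparison, make the grid $G(K_m,d)$ two-way, with $d=m^2$ and one vehicle per path. With prescribed itineraries, \eqref{eq:tangle} gives $\OPT\ge d^{3/4}/4$. With free itineraries, Lemma~\ref{lem:untangle} clears the same trips in time $O(d^{1/2}\log^5d)$.

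\section{Discussion}\label{sec:discussion}

The results identify where the cost of free space contracts arises. The reservation of braking distances already limits a single road to $qv=O(1)$. When itineraries are prescribed and cross many others, the limit becomes $qv^3=O(1)$. Lemma~\ref{lem:tangle} uses only the disjointness of braking rides. It therefore applies to any coordination method with this property, including policies derived from traffic rules.

On two-way maps with bays, this additional loss is due to the choice of itineraries. Once the Runtime controls that choice, the static constraints of Lemma~\ref{lem:plan} determine the optimal clearance time up to a polylogarithmic factor. This suggests treating route selection as part of the Runtime.

The scope of the results is limited in several ways. Vehicles are points, and we place no bound on the number that wait on an edge or in a bay. The delivery guarantees thus do not address gridlock caused by finite storage. We have not proved the cube-root upper bound for arbitrary itineraries without bays, nor Theorem~\ref{thm:free} for one-way maps or maps with forbidden turns. The policies of Section~\ref{sec:batch} know the whole batch and are centralized. Finally, the constants and logarithmic exponents are not optimized, and our policies stop the vehicles after each hop. They establish orders of magnitude and are not proposed as driving profiles.

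Two directions appear most useful. One is to obtain the same bounds for vehicles of positive length with bounded waiting space. The other is an online, local counterpart of Theorem~\ref{thm:free}, in which junction controllers discover the necessary detours themselves.

\begin{thebibliography}{99}

\bibitem{AGHU23} Abrahamsen, M., Geft, T., Halperin, D., Ugav, B.: Coordination of multiple robots along given paths with bounded junction complexity. arXiv:2303.00745 (2023)

\bibitem{AQF16} Altch\'e, F., Qian, X., de La Fortelle, A.: Time-optimal coordination of mobile robots along specified paths. arXiv:1603.04610 (2016)

\bibitem{BS22} Bozga, M., Sifakis, J.: Correct by design coordination of autonomous driving systems. arXiv:2205.10037 (2022)

\bibitem{BS24} Bozga, M., Sifakis, J.: Compositionally safe construction of autonomous driving systems. arXiv:2405.11995 (2024)

\bibitem{BMMS06} Busch, C., Magdon-Ismail, M., Mavronicolas, M., Spirakis, P.: Direct routing: algorithms and complexity. Algorithmica 45 (2006)

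\bibitem{CKR05} Calinescu, G., Karloff, H., Rabani, Y.: Approximation algorithms for the 0-extension problem. SIAM J. Comput. 34 (2005)

\bibitem{Chuzhoy12} Chuzhoy, J.: Routing in undirected graphs with constant congestion. In: STOC (2012)

\bibitem{CMS01} Cole, R.J., Maggs, B.M., Sitaraman, R.K.: On the benefit of supporting virtual channels in wormhole routers. J. Comput. Syst. Sci. 62 (2001)

\bibitem{GBF13} Gregoire, J., Bonnabel, S., de La Fortelle, A.: Priority-based intersection management with kinodynamic constraints. arXiv:1310.5828 (2013)

\bibitem{HHLRS24} Haeupler, B., Hershkowitz, D.E., Li, J., Roeyskoe, A., Saranurak, T.: Low-step multi-commodity flow emulators. arXiv:2406.14384 (2024)

\bibitem{HHG22} Haeupler, B., Huebotter, J., Ghaffari, M.: A cut-matching game for constant-hop expanders. arXiv:2211.11726 (2022)

\bibitem{JS08} Jagabathula, S., Shah, D.: Optimal delay scheduling in networks with arbitrary constraints. In: SIGMETRICS (2008)

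\bibitem{Kelly79} Kelly, F.P.: Reversibility and Stochastic Networks. Wiley (1979)

\bibitem{KKOV07} Khandekar, R., Khot, S., Orecchia, L., Vishnoi, N.: On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley (2007)

\bibitem{KRV09} Khandekar, R., Rao, S., Vazirani, U.: Graph partitioning using single commodity flows. J. ACM 56 (2009)

\bibitem{LMR94} Leighton, F.T., Maggs, B.M., Rao, S.B.: Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. Combinatorica 14 (1994)

\bibitem{Lovasz75} Lov\'asz, L.: On the ratio of optimal integral and fractional covers. Discrete Math. 13 (1975)

\bibitem{MV99} Meyer auf der Heide, F., V\"ocking, B.: Shortest-path routing in arbitrary networks. J. Algorithms 31 (1999)

\bibitem{RSW94} Ranade, A., Schleimer, S., Wilkerson, D.S.: Nearly tight bounds for wormhole routing. In: FOCS (1994)

\bibitem{SWZ14} Shah, D., Walton, N.S., Zhong, Y.: Optimal queue-size scaling in switched networks. Ann. Appl. Probab. 24 (2014)

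\bibitem{SSW94} Shmoys, D.B., Stein, C., Wein, J.: Improved approximation algorithms for shop scheduling problems. SIAM J. Comput. 23 (1994)

\bibitem{ST01} Srinivasan, A., Teo, C.P.: A constant-factor approximation algorithm for packet routing and balancing local vs.\ global criteria. SIAM J. Comput. 30 (2001)

\bibitem{Viennot86} Viennot, G.X.: Heaps of pieces, I: basic definitions and combinatorial lemmas. In: Combinatoire \'enum\'erative, Lecture Notes in Mathematics 1234. Springer (1986)

\bibitem{WLS20} Wang, Q., Li, D., Sifakis, J.: Safe and efficient collision avoidance control for autonomous vehicles. In: MEMOCODE (2020)

\bibitem{Zuckerman07} Zuckerman, D.: Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory of Computing 3 (2007)

\end{thebibliography}

\end{document}
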